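# A Balas–Zemel theorem for the submodular knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear 0–1 knapsack set, the facets lifted from a minimal cover agree in each coefficient to within one. For a nondecreasing submodular knapsack function, the known sequence-independent bounds can leave the entire range of a coefficient open, even if the function is nearly linear. We give bounds that are never weaker and whose ratio is guaranteed.

Let $u$ be the largest coefficient of a variable in the facets lifted from a minimal cover $S$. If the total curvature is at most $1-\gamma$, then the coefficient is at least $\lfloor\gamma^2(u-1)\rfloor$ in every such facet. In the conic quadratic case it is at least $\lfloor\gamma(u-1)\rfloor$ and, regardless of curvature, at least $\lfloor(\sqrt{|S|-1}-\sqrt{|S|-u})^2\rfloor$. The last bound is attained for all $|S|$ and $u\ge1$. The factors $\gamma^2$ and $\gamma$ are best possible and are achieved by polynomial algorithms. Approximating the smallest coefficient within a better constant factor takes a deterministic algorithm superpolynomially many function evaluations in the general case, and is $\mathcal{NP}$-hard in the conic quadratic case.

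*Keywords:* Submodular functions; Lifting; Cover inequalities; Curvature; Probabilistic knapsacks

## 1. Introduction

Let $N$ be a finite set, let $f:2^N\to\mathbb R$ be nondecreasing and submodular with $f(\emptyset)=0$, and let $b\in\mathbb R$. Identifying sets with their characteristic vectors, we study the submodular knapsack set
$$X:=\{x\in\{0,1\}^N: f(x)\le b\}.$$
We write $i$ for $\{i\}$, $v(T)$ for $\sum_{j\in T}v_j$, and $\rho_i(T)$ for $f(T\cup i)-f(T)$.

A set $S$ is a *minimal cover* if $f(S)>b$ and $f(S\setminus j)\le b$ for all $j\in S$. Put $s:=|S|$. A *lifted facet* is a facet-defining inequality of $\operatorname{conv}(X)$ of the form
$$x(S)+\sum_{i\in N\setminus S}\alpha_ix_i\le s-1. \tag{1}$$
It need not arise from sequential lifting, and its coefficients may be fractional. Let $\ell_i$ and $u_i$ be the smallest and largest values of $\alpha_i$ over the lifted facets of $S$. Our question is how far apart these two numbers can be.

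*Motivation.* An important class of knapsack functions is
$$f(T)=a(T)+g(c(T)), \tag{2}$$
where $a,c\ge\mathbf 0$ and $g$ is nondecreasing and concave on $\mathbb R_+$ with $g(0)=0$. We call $g(z)=\sqrt z$ the *conic quadratic case*. It models a chance constraint with independent normal weights of means $a_j$ and standard deviations $\sigma_j$, where $c_j=\Omega^2\sigma_j^2$ for a safety factor $\Omega\ge0$.

When the deviations are small, such a constraint is nearly linear, and one expects the lifting order to matter little. To measure nonlinearity, let
$$w_j:=f(j),\qquad \gamma_j:=\rho_j(N\setminus j)/w_j,\qquad \gamma_S:=\min_{j\in S}\gamma_j .$$
The number $1-\min_{j\in N}\gamma_j$ is the *total curvature* of Conforti and Cornuéjols [1]. It is zero exactly for linear functions. If $\Omega\sigma_j\le\theta a_j$ in the chance constraint, then $\gamma_j\ge1/(1+\theta)$, whatever the number of variables.

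*Relevant literature.* For linear $f$, Balas and Zemel [2], building on Balas [3], confine each $\alpha_i$ to an explicit interval of length at most one. The closest earlier work is by Atamtürk and Narayanan [4], who introduce $X$. Let $\mu_h$ and $\nu_h$ be the maximum and minimum of $f$ over the $h$-element subsets of $S$. Their Proposition 7 states that
$$\rho_i(N\setminus i)\ge\mu_h\ \Rightarrow\ \alpha_i\ge h,\qquad\quad w_i\le b-\nu_{s-1-h}\ \Rightarrow\ \alpha_i\le h. \tag{3}$$
For functions of the form (2) they compute $\nu_h$ in polynomial time and prove that computing $\mu_h$ is $\mathcal{NP}$-hard. The bounds (3) recover the linear theory, but Example 1 below shows that they may give only $0\le\alpha_i\le s-1$ at arbitrarily small curvature.

Atamtürk and Bhardwaj [5] give bounds of the same type for supermodular covering knapsacks. Atamtürk et al. [6] extend conic quadratic covers under generalized upper bounds. Joung and Park [7] report that lifting probabilistic cover inequalities is $\mathcal{NP}$-hard and propose an approximate lifting method. Ajayi et al. [8] treat extended covers for approximately submodular functions, and Qian et al. [9] lift polymatroid inequalities for epigraphs of functions of the form (2). Curvature is a standard parameter in approximation algorithms [1,10]. We are not aware of an earlier bound on the ratio of $\ell_i$ to $u_i$ for nonlinear $f$.

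*Results.* Under the usual normalization $0<w_j\le b$ for all $j$, we prove the following strengthening of (3). The integer $d_i$ is defined in (6).

**Theorem 1.** *Let $S$ be a minimal cover and $i\in N\setminus S$. Every lifted facet satisfies $d_i\le\alpha_i\le u_i$, and this interval is contained in the one given by (3). Moreover:*

(a) *$d_i\ge\lfloor\gamma_S\gamma_i(u_i-1)\rfloor$;*

(b) *if $f$ has the form (2), then $d_i\ge\lfloor\min\{\gamma_S,\gamma_i\}(u_i-1)\rfloor$;*

(c) *in the conic quadratic case, $d_i\ge\big\lfloor(\sqrt{s-1}-\sqrt{s-u_i})^2\big\rfloor$.*

For linear $f$, part (a) gives the Balas–Zemel length of at most one. Part (c) does not involve the numerical data at all.

We also determine how well $\ell_i$ can be approximated from below when the curvature is at most $1-\gamma$. Up to an additive constant, the best factor is $\gamma^2$ for deterministic algorithms that evaluate $f$ polynomially often. In the conic quadratic case the best polynomial-time factor is $\gamma$, unless $\mathcal P=\mathcal{NP}$. The hardness result of [4] concerns the particular thresholds $\mu_h$, whereas ours applies to every method of bounding the coefficient.

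*Outline.* Section 2 proves Theorem 1, in Propositions 1–4. Section 3 gives algorithms for the bounds, followed by the matching hardness results.

## 2. Polyhedral analysis

We assume throughout that

($\mathcal A$.1) $f$ is nondecreasing and submodular, with $f(\emptyset)=0$;

($\mathcal A$.2) $0<w_j\le b$ for all $j\in N$.

Then $\operatorname{conv}(X)$ is full-dimensional. Fix a minimal cover $S$, so that $s\ge2$, and an element $i\in N\setminus S$. Adding elements one at a time gives
$$\gamma_S\,w(B)\le f(Z\cup B)-f(Z)\le w(B)\qquad\text{for }B\subseteq S,\ Z\subseteq N\setminus B. \tag{4}$$

### 2.1. Lifted facets

For $T\subseteq N\setminus S$ with $f(T)\le b$, define the lifting function
$$F(T):=s-1-\max\{|A|:A\subseteq S,\ f(A\cup T)\le b\}.$$
It is nondecreasing and $F(\emptyset)=0$. Inequality (1) is valid if and only if
$$\alpha(T)\le F(T)\qquad\text{for all }T\subseteq N\setminus S\text{ with }f(T)\le b. \tag{5}$$
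Sequential lifting gives each variable in turn the largest coefficient that preserves (5) on the variables treated so far. Every sequence produces a lifted facet [4, Proposition 6]. Inequality (5) gives $\alpha_i\le F(i)$, with equality when $i$ is lifted first. Hence $u_i=F(i)$. Define
$$d_i:=\min\{F(T\cup i)-F(T):T\subseteq N\setminus(S\cup i),\ f(T\cup i)\le b\}. \tag{6}$$
Note that $d_i\ge0$.

**Definition 1.** A *feasible pair* $(A,T)$ consists of sets $A\subseteq S$ and $T\subseteq N\setminus(S\cup i)$ with $f(A\cup T\cup i)\le b$. An *$h$-exchange* for the pair is a set $B\subseteq S\setminus A$ with $|B|=h$ and $f(A\cup T\cup B)\le b$.

Every feasible pair has $|A|\le s-1-u_i$. If every feasible pair has an $h$-exchange, then $d_i\ge h$: for each $T$, apply the exchange to a set $A$ attaining $F(T\cup i)$. All the lower bounds in this section are proved in this way.

**Proposition 1.** *Every lifted facet satisfies $d_i\le\alpha_i\le u_i$. If $\rho_i(N\setminus i)\ge\mu_h$, then $d_i\ge h$. If $w_i\le b-\nu_{s-1-h}$, then $u_i\le h$.*

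**Proof.** The facet differs from the one defined by $x_i\ge0$. Hence (1) is tight at $A\cup T\cup i$ for some feasible pair $(A,T)$. By (5),
$$\alpha_i=s-1-|A|-\alpha(T)\ge F(T\cup i)-F(T)\ge d_i .$$

Suppose $\rho_i(N\setminus i)\ge\mu_h$, and let $(A,T)$ be any feasible pair. We have $|S\setminus A|>h$, since otherwise $f(S)\le f(A)+\mu_h\le f(A\cup i)\le b$. Any $h$-element set $B\subseteq S\setminus A$ is an exchange, because
$$f(A\cup T\cup B)\le f(A\cup T)+\mu_h\le f(A\cup T\cup i).$$

Finally, suppose $w_i\le b-\nu_{s-1-h}$. A set $A$ attaining $\nu_{s-1-h}$ has $f(A\cup i)\le b$, so $u_i\le h$. □

### 2.2. Bounds from curvature

We prove Theorem 1(a) in a stronger form, with $u_i$ replaced by an upper bound that is easy to compute. Index $S=\{1,\dots,s\}$ so that $w_1\ge\dots\ge w_s$. Let $S_k:=\{k+1,\dots,s\}$ and
$$U_i:=\min\{k\in\{0,\dots,s-1\}:f(S_{k+1}\cup i)\le b\}. \tag{7}$$
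Since $|S_{k+1}|=s-1-k$, we have $u_i\le U_i$.

**Proposition 2.** *$d_i\ge\lfloor\gamma_S\gamma_i(U_i-1)\rfloor$.*

**Proof.** Write $U=U_i$, $\theta=\gamma_S\gamma_i$ and $h=\lfloor\theta(U-1)\rfloor$. We may assume $h\ge1$. Let $M=S_U$ and $R=\{2,\dots,U\}$. Minimality of $S$ and of $U$ gives $f(M\cup R)\le b<f(M\cup i)$. By (4),
$$\gamma_S\,w(R)<\rho_i(M)\le w_i. \tag{8}$$

Let $(A,T)$ be a feasible pair and put $Z=(A\cap M)\cup i$. Then
$$f(Z)+\gamma_S\,w(A\setminus M)\le f(A\cup i)\le b<f(M\cup i)\le f(Z)+w(M\setminus A).$$
Elements of $A\setminus M$ have weight at least $w_U$, and elements of $M$ have weight at most $w_U$. Consequently
$$\theta|A\cap R|\le\gamma_S|A\setminus M|<|M\setminus A|.$$

We can therefore define $z\in[0,1]^{S\setminus A}$ by $z_j=\theta$ on $R\setminus A$, by $z_j=\theta|A\cap R|/|M\setminus A|$ on $M\setminus A$, and by $z_j=0$ elsewhere. Its components sum to $\theta(U-1)\ge h$. So $S\setminus A$ has at least $h$ elements, and the set $B$ of its $h$ lightest elements satisfies
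$$w(B)\le\sum_jw_jz_j\le\theta\,w(R\setminus A)+\theta|A\cap R|\,w_U\le\theta\,w(R).$$
By (8), $\theta w(R)\le\gamma_iw_i\le\rho_i(A\cup T)$. Now (4) shows that $B$ is an $h$-exchange. □

**Example 1.** Let $s\ge4$ and $W\ge s^2$, and consider a conic quadratic knapsack with $b=W+s-2$. The cover has $c_j=0$ and weights $W,1,\dots,1$. There are two more items, with
$$(a_i,c_i)=(W-2,\,s^2),\qquad (a_k,c_k)=(W-s^2,\,s^4).$$
The curvature tends to zero as $W\to\infty$. Since $w_i=b$, we have $u_i=s-1$. Also
$$W-2<\rho_i(N\setminus i)<W-1<\mu_1 .$$
Thus (3) gives only $0\le\alpha_i\le s-1$. Since $\gamma_S=1$ and $\gamma_i>1-s/(W+s-2)$, Proposition 2 gives $s-3\le\alpha_i\le s-1$.

A different choice of thresholds in (3) would not help. A linear item of weight $\rho_i(N\setminus i)$ fits together with the $s-1$ unit items, so its coefficient is zero. Hence no lower bound that depends only on $b$, $\rho_i(N\setminus i)$ and the restriction of $f$ to $S$ can be positive here.

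For functions of the form (2), only one of the two curvature factors is lost. We use the following averaging inequality. Let $Z$ and $R\ne\emptyset$ be disjoint, let $0\le h\le|R|$, and put $t=h/|R|$. Jensen's inequality for a uniformly random $h$-element subset of $R$ gives
$$\min_{B\subseteq R,\ |B|=h}f(Z\cup B)\le a(Z)+t\,a(R)+g\big(c(Z)+t\,c(R)\big). \tag{9}$$

**Proposition 3.** *If $f$ has the form (2), then $d_i\ge\lfloor\min\{\gamma_S,\gamma_i\}(u_i-1)\rfloor$.*

**Proof.** Let $h$ be the stated bound. We may assume $h\ge1$. Put $t=h/(u_i-1)$, so that $t\le\min\{\gamma_S,\gamma_i\}\le1$.

Given a feasible pair $(A,T)$, choose disjoint $M,R\subseteq S$ with $A\subseteq M$, $|M|=s-u_i$ and $|R|=u_i-1$. Then $f(M\cup R)\le b<f(M\cup i)$. Put $Z=A\cup T$, $y=c(Z)$ and $z=c(M)$. We have
$$a(R)+g(z+c(R))<a_i+g(z+c_i). \tag{10}$$
We find an $h$-exchange inside $R$ in each of three cases.

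*Case 1: $y\le z$.* By concavity, $\rho_i(M)\le\rho_i(Z)$. The set $B$ of the $h$ lightest elements of $R$ satisfies
$$w(B)\le\gamma_Sw(R)\le f(M\cup R)-f(M)<\rho_i(M)\le\rho_i(Z),$$
so it is an exchange.

*Case 2: $y>z$ and $c_i\le c(R)$.* By concavity and (10),
$$g(y+c(R))-g(y+c_i)\le g(z+c(R))-g(z+c_i)<a_i-a(R).$$
Thus $f(Z\cup R)<f(Z\cup i)$, and any $h$ elements of $R$ form an exchange.

*Case 3: $c_i>c(R)$.* Let $p$ and $q$ be the secant slopes of $g$ over $[z+c(R),\,z+c_i]$ and $[y+t\,c(R),\,y+c_i]$, respectively. Then (10) reads $a(R)+p\,c(R)<a_i+p\,c_i$. We claim that
$$t\,\big(a(R)+q\,c(R)\big)\le a_i+q\,c_i. \tag{11}$$
If $q\ge p$, this follows from $c_i>c(R)$ and $t\le1$. If $q<p$, then
$$t\,\big(a(R)+q\,c(R)\big)\le\gamma_i(a_i+p\,c_i)\le\gamma_iw_i=\rho_i(N\setminus i)\le a_i+q\,c_i .$$
The second inequality holds because $p$ is at most the secant slope over $[0,c_i]$. The last holds because $y+c(R)\le c(N\setminus i)$, so $q$ is at least the secant slope over $[c(N\setminus i),c(N)]$.

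Inequality (11) says that $t\,a(R)+g(y+t\,c(R))\le a_i+g(y+c_i)$. Now (9) supplies an exchange. □

### 2.3. The conic quadratic case

For the square root there is a bound that holds at any curvature. It rests on a statement about three vectors in the plane.

**Lemma 1.** *Let $e\ge0$ and $\varphi(x)=x_1+\sqrt{e^2+x_2}$ on $\mathbb R^2_+$. Let $y,v,t\in\mathbb R^2_+$ satisfy $\varphi(y)\le\beta$ and $\varphi(v+t)\le\beta$. If $p,q\ge0$ and $p+q\le1$, then*
$$\varphi(p^2y+v)\le\beta\qquad\text{or}\qquad\varphi(q^2y+t)\le\beta .$$

**Proof.** By monotonicity we may assume $p+q=1$. Suppose that both values exceed $\beta$, and let $\psi=\varphi-e$. We use two properties.

(i) If $x_2\ge x'_2$, then $\varphi(x+z)-\varphi(x'+z)$ is independent of $z_1$ and nonincreasing in $z_2$. In particular, $\psi$ is subadditive.

(ii) For $0\le r\le1$ we have $\psi(r^2y)\le r\psi(y)$, because $\psi(r^2y)$ is convex in $r$ and vanishes at $r=0$.

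Suppose first that $q^2y_2\ge v_2$. By (i),
$$\psi(q^2y)-\psi(v)\ge\varphi(q^2y+t)-\varphi(v+t)>0 .$$
Therefore
$$\psi(p^2y+v)\le\psi(p^2y)+\psi(v)<\psi(p^2y)+\psi(q^2y)\le\psi(y)\le\beta-e,$$
a contradiction. Hence $v_2>q^2y_2$. By symmetry, $t_2>p^2y_2$.

Next replace $t$ by $t'=(0,t'_2)$, where $t'_2\ge t_2$ is chosen so that $\varphi(v+t')=\beta$. By (i),
$$\varphi(v+t')-\varphi(q^2y+t')\le\varphi(v+t)-\varphi(q^2y+t)<0 .$$
So all our assumptions are preserved. Make the symmetric replacement of $v$. We now have $v_1=t_1=0$ and $e^2+v_2+t_2=\beta^2$.

Let $Q=\beta^2-e^2$ and $\sigma=p^2+q^2$. From $\varphi(y)\le\beta$ we get
$$0\le y_1\le\beta-e,\qquad y_1^2\le Q,\qquad y_2\le Q-2\beta y_1+y_1^2 .$$
The two assumed violations give
$$e^2+p^2y_2+v_2>(\beta-p^2y_1)^2,\qquad e^2+q^2y_2+t_2>(\beta-q^2y_1)^2 .$$
Adding them and substituting the bound on $y_2$ yields
$$(\sigma-p^4-q^4)\,y_1^2>(1-\sigma)\,Q .$$
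However, $p+q=1$ implies $0\le\sigma-p^4-q^4=pq(1+\sigma)\le2pq=1-\sigma$. This contradicts $y_1^2\le Q$. □

**Proposition 4.** *In the conic quadratic case, $d_i\ge\lfloor(\sqrt{s-1}-\sqrt{s-u_i})^2\rfloor$.*

**Proof.** Let $h$ be the stated bound and $u=u_i$. If $u\le1$, then $h=0$, so assume $u\ge2$. Given a feasible pair $(A,T)$, choose $R\subseteq S\setminus A$ of size $r:=s-1-|A|\ge u$. Put $p=\sqrt{(r-u+1)/r}$ and $q=\sqrt{h/r}$. Since $r\le s-1$,
$$\sqrt h\le\sqrt{s-1}-\sqrt{s-u}\le\sqrt r-\sqrt{r-u+1},$$
so $p+q\le1$. Apply Lemma 1 with $e=\sqrt{c(A)}$, $\beta=b-a(A)$ and
$$y=(a(R),c(R)),\qquad v=(a_i,c_i),\qquad t=(a(T),c(T)).$$
Its hypotheses hold because $f(A\cup R)\le b$ and $f(A\cup T\cup i)\le b$.

Suppose $\varphi(p^2y+v)\le\beta$. Then (9), with $Z=A\cup i$, gives a subset of $S$ of size $|A|+r-u+1=s-u$ that fits together with $i$. This contradicts $F(i)=u$. Hence $\varphi(q^2y+t)\le\beta$, and (9), with $Z=A\cup T$, gives an $h$-exchange. □

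This completes the proof of Theorem 1.

**Example 2.** Proposition 4 is attained for all $s\ge2$ and $1\le u\le s-1$. Let $b=\sqrt{s-1}$, and let each of the $s$ cover items have $(a_j,c_j)=(0,1)$. Add two items with $c_i=c_k=0$ and
$$a_i=\sqrt{s-1}-\sqrt{s-u}+\epsilon,\qquad a_k=b-a_i .$$
For small $\epsilon>0$ we have $F(i)=u$, $F(k)=s-1-\lfloor a_i^2\rfloor$ and $F(\{i,k\})=s-1$. Lifting $k$ before $i$ gives
$$\alpha_i\le\lfloor a_i^2\rfloor=\lfloor(\sqrt{s-1}-\sqrt{s-u})^2\rfloor .$$

## 3. Algorithms

We first compute intervals with the guarantees of Theorem 1. We then show that the factors cannot be improved, even when the lower bound is compared with $\ell_i$ in place of $u_i$.

### 3.1. Computing the bounds

**Proposition 5.** *Suppose $f$ has curvature at most $1-\gamma$. With $O(|N|\log s)$ evaluations of $f$ one can compute, for all $i\in N\setminus S$, integers $L_i\le\ell_i\le u_i\le U_i$ such that $L_i>\gamma^2U_i-2$.*

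**Proof.** All $w_j$ and $\gamma_j$ are found with $2|N|+1$ evaluations. Since $f(S_{k+1}\cup i)$ is nonincreasing in $k$, bisection finds $U_i$ in (7). Take $L_i$ from Proposition 2. □

This quickly computed interval need not lie inside that of (3). In the conic quadratic case containment can be achieved as well, without computing any $\mu_h$.

**Proposition 6.** *In the conic quadratic case with rational data, one can compute in polynomial time $u_i$ and an integer $L_i\le d_i$ that is at least the lower bound in (3) and at least the bounds in Theorem 1(b) and (c).*

**Proof.** For $y\ge0$ let
$$\nu_k(y):=\min\{a(A)+\sqrt{c(A)+y}:A\subseteq S,\ |A|=k\},$$
with $\nu_k(y)=+\infty$ for $k>s$. We represent these functions by the parametric method of [4, Section 3.1].

The order of the numbers $a_j+\lambda c_j$, $j\in S$, is constant on each of $O(s^2)$ open intervals that cover all but finitely many $\lambda>0$. For $k\le s$, let $\mathcal L_k$ consist of the $k$-element prefixes of these nondecreasing orders. For $k>s$, let $\mathcal L_k=\emptyset$. Each vertex of
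$$\operatorname{conv}\{(a(A),c(A)):A\subseteq S,\ |A|=k\}+\mathbb R^2_+$$
is the unique minimizer of $x_1+\lambda x_2$ for an open interval of $\lambda$, so it is represented in $\mathcal L_k$. A nondecreasing concave function is minimized at a vertex. Hence $\nu_k(y)$ is attained in $\mathcal L_k$ for every $y$. In particular we can compute
$$u_i=s-1-\max\{k:a_i+\nu_k(c_i)\le b\}.$$

Let $Y=c(N\setminus(S\cup i))$. Call $h\in\{0,\dots,s\}$ *admissible* if, for all $k$ and all $y\in[0,Y]$,
$$a_i+\nu_k(c_i+y)\le b\quad\Longrightarrow\quad\nu_{k+h}(y)\le a_i+\nu_k(c_i+y). \tag{12}$$
Zero is admissible. An admissible $h$ satisfies $h\le d_i$: for a set $T$ in (6), use (12) with $y=c(T)$ and $k=s-1-F(T\cup i)$, and add $a(T)$ to both sides of its conclusion.

If $\rho_i(N\setminus i)\ge\mu_h$, then $h$ is admissible. Indeed, suppose the premise of (12) holds and $A$ attains $\nu_k(c_i+y)$. Then $f(A\cup i)\le b$, so $|S\setminus A|>h$ as in Proposition 1. Since $c(A)+y\le c(N\setminus i)$,
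$$\nu_{k+h}(y)\le a(A)+\sqrt{c(A)+y}+\mu_h\le a(A)+a_i+\sqrt{c(A)+c_i+y}.$$

It remains to test admissibility. Condition (12) fails exactly when there are $k$, $A\in\mathcal L_k$ and $y\in[0,Y]$ for which $a_i+a(A)+\sqrt{c(A)+c_i+y}$ is at most $b$ and is less than $a(A')+\sqrt{c(A')+y}$ for every $A'\in\mathcal L_{k+h}$. A difference $\sqrt{y+c'}-\sqrt{y+c''}$ is monotone in $y$. For fixed $A$, each of these conditions therefore defines an interval of values of $y$, with rational endpoints found by squaring. We only have to intersect polynomially many intervals.

Let $L_i$ be the maximum of the largest admissible $h$ and the bounds in Theorem 1(b) and (c). Every comparison needed involves a bounded number of square roots of rationals, and so takes polynomial time. □

### 3.2. Optimality of the factor $\gamma^2$

Both hardness proofs use the following consequence of the greedy algorithm of Edmonds [11].

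**Lemma 2.** *Let $T\subseteq N\setminus(S\cup i)$ with $f(T\cup i)\le b$, and suppose $F$ is submodular on the subsets of $T$. Any lifting sequence that begins with the elements of $T$ gives $\alpha_i\le F(T\cup i)-F(T)$.*

**Proof.** Assign to the elements of $T$ the successive increments of $F$ along the sequence. By submodularity this vector satisfies (5) on all subsets of $T$. It is tight on every prefix, so it is the vector that sequential lifting produces. Thus $\alpha(T)=F(T)$, and (5) for $T\cup i$ gives the claim. □

The next proof hides one exceptional set from the algorithm, a standard device in oracle lower bounds (see e.g. [12]).

**Proposition 7.** *Fix a rational $\gamma\in(0,1)$ and a constant $C$. Consider a deterministic algorithm that accesses $f$ by evaluations and returns $L\le\ell_i$ on every instance of curvature at most $1-\gamma$. There are arbitrarily large such instances with $\ell_i=u_i\ge C$ on which it either returns $L\le\gamma^2\ell_i$ or makes $2^{\Omega(\sqrt{|N|})}$ evaluations. There are also such instances with $u_i\ge C$ and $\ell_i\le\gamma^2u_i$.*

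**Proof.** Write $\gamma=p/q$ with positive integers $p<q$. Fix a positive multiple $u\ge C$ of $q^2$, and let $h=\gamma^2u$. Note that $qh=\gamma pu$. For $K\ge2$ put
$$D=q(4K+2),\qquad \phi(k)=u\sum_{l=1}^k(D-2l)\quad(0\le k\le2K).$$
Let $N=S\cup J\cup i$, where $|J|=2K$ and $s=h+\phi(K)$. Then $|N|=O(K^2)$. Set $b=qh+p\phi(K)-1$. For $A\subseteq S$ and $T\subseteq J$ define
$$f(A\cup T)=p|A|+(q-p)\min\{|A|,h\}+p\,\phi(|T|),$$
$$\rho_i(A\cup T)=\begin{cases}pu,&|T|<K,\\ qh,&|T|\ge K.\end{cases}$$
For a $K$-element set $T^*\subseteq J$, obtain $f^*$ from $f$ by subtracting one on all sets whose intersection with $J$ is $T^*$.

Both functions are submodular. For two elements $j,j'\in J$ and a set $Z$ containing neither, $f$ satisfies
$$\rho_j(Z)-\rho_j(Z\cup j')\ge2pu-(pu-qh)\ge1,$$
and the modification changes this difference by at most one. For any other pair of elements the difference is nonnegative and is unaffected by the modification.

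For both functions, every marginal value of $j\in J$ is at least
$$pu(D-4K-2)=puD(1-1/q)\ge\gamma w_j.$$
Also $\gamma_S=\gamma_i=\gamma$. So both functions satisfy ($\mathcal A$.1) and have curvature $1-\gamma$. Assumption ($\mathcal A$.2) holds as well, and $S$ is a minimal cover because $f(S)=b+1$.

For $|T|<K$ we have $\phi(K)-\phi(|T|)>u$. Direct substitution gives, for both functions,
$$F(T)=\phi(|T|),\qquad F(T\cup i)=\phi(|T|)+u .$$
In particular $u_i=u$. Under $f$, the set $T\cup i$ is infeasible whenever $|T|\ge K$. Hence $d_i=\ell_i=u$.

Under $f^*$ we have $f^*(T^*\cup i)=b$ and $f^*(T^*)=b-qh$. So $F(T^*\cup i)=s-1$ and $F(T^*)=s-1-h=\phi(K)-1$. On the subsets of $T^*$, $F$ is thus a concave function of cardinality. Lemma 2 gives $\ell_i\le h=\gamma^2u$, which proves the last assertion.

If the algorithm makes fewer than $\binom{2K}{K}$ evaluations of $f$, then some $f^*$ agrees with all the answers. Its output must then be at most $\gamma^2u$. □

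### 3.3. Optimality of the factor $\gamma$

We use the following consequence of the work of Arora and Safra [13]. For every fixed $\delta>0$ it is $\mathcal{NP}$-hard, given a graph and a positive integer $k$, to distinguish stability number at least $k$ from stability number at most $\delta k$.

**Proposition 8.** *Fix a rational $\gamma\in[0,1)$ and $0<\epsilon<(1-\gamma)/2$. For conic quadratic instances with curvature at most $1-\gamma$ and $u_i\ge1/\epsilon$, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

1. *some sequentially lifted facet has $\alpha_i\le(\gamma+\epsilon)u_i$;*
2. *every lifted facet has $\alpha_i\ge(1-\epsilon)u_i$.*

*This holds even if $c_j=0$ on $S$ and all data are ratios of polynomially bounded integers.*

**Proof.** Fix a large integer $q$. Let $H$ be a graph on $\{1,\dots,m\}$ whose stability number is at least $k$ or at most $k/(2q^4)$, where $k\le m$. We may assume that $m$ exceeds any given constant.

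*Items outside the cover.* We label the vertices by a Sidon set in the manner of Erdős and Turán [14]:
$$n_v=7m^3+2mv^2+v\in(7m^3,10m^3].$$
Call $n_v+n_{v'}$ an *edge sum* if $vv'$ is an edge. Edge sums lie in $(14m^3,20m^3]$, so a multiset of labels whose total is an edge sum has two members. The total determines $v+v'$, by its residue modulo $2m$, and then $v^2+v'^2$. Hence the multiset consists of the two ends of that edge.

Put
$$P=21m^3,\qquad D=48P^3,\qquad E=7m^3k,\qquad K=q^4D^2E,\qquad y=qDE,$$
so that $KE=(qy)^2$. Let $J$ contain $K$ copies of each vertex, and let $n(T)$ be the total label of $T\subseteq J$. Put $Q=n(J)\ge P$ and $R=DQ^2$. A copy $j$ of $v$ has $(a_j,c_j)=(Rn_v,R^2n_v)$. Therefore
$$f(T)=R\big(n(T)+\sqrt{n(T)}\big)\qquad(T\subseteq J).$$
Item $i$ has $c_i=R^2y^2$ and $a_i=\gamma Ry/(1-\gamma)$. Thus $w_i=Ry/(1-\gamma)$ and $a_i=\gamma w_i$. For large $m$, every $j\in J\cup i$ has $\gamma_j\ge a_j/w_j\ge\gamma$.

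*The cover.* For integers $0\le x\le Q$ let $M_x=\lceil R(x+\sqrt x)\rceil$, and for $x\ge1$ let $\Delta_x=M_x-M_{x-1}$. We have $2\sqrt x-\sqrt{x-1}-\sqrt{x+1}\ge\frac14(x+1)^{-3/2}$ and $R\ge16Q^2$. It follows that
$$\Delta_x-\Delta_{x+1}\ge\frac{R}{4(x+1)^2}-2\ge\frac{R}{8(x+1)^2}\qquad(1\le x<Q). \tag{13}$$
Also $R\le\Delta_x\le\Delta_1=2R$. For $x\le P$ we have $\Delta_x\ge R+R/(2\sqrt P)-1\ge R+R/D$. Define
$$G(x)=\sum_{z=1}^x\min\{\Delta_z,\,R+R/D\},\qquad
\widetilde G(x)=\begin{cases}Rx,&x\text{ an edge sum},\\G(x),&\text{otherwise.}\end{cases}$$
The function $G$ is concave, and $G(x)=(R+R/D)x$ for $x\le P$. Let $s_x=\widetilde G(x)-\widetilde G(x-1)$ and $\omega_x=\Delta_x/s_x$.

We claim that the $s_x$ are positive integers and $\omega_1\ge\dots\ge\omega_Q\ge1$. For $x\ge P$, neither $x$ nor $x-1$ is an edge sum, so
$$s_x=\min\{\Delta_x,R+R/D\},\qquad\omega_x=\max\{1,\Delta_x/(R+R/D)\}.$$
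This proves the claim in that range. For $x\le P$ we have $0\le\widetilde G(x)-Rx\le PR/D$, and hence $|s_x-R|\le PR/D$. Together with (13), this gives for $x<P$
$$\frac{s_x}{s_{x+1}}\le1+\frac{3P}{D}=1+\frac1{16P^2}\le\frac{\Delta_x}{\Delta_{x+1}},$$
which completes the proof of the claim.

Let $S$ consist of $s_x$ items of weight $\omega_x$ for each $x=1,\dots,Q$, followed by $\lceil w_i\rceil+1$ items of weight one. All of them have $c_j=0$. Let $N=S\cup J\cup i$ and
$$b=a(S)-1=M_Q+\lceil w_i\rceil.$$
Then $S$ is a minimal cover, $f(J\cup i)\le b$, and the curvature is at most $1-\gamma$. The number of items and all numerators and denominators are polynomial in $m$.

*The lifting function.* Here $\mu_t$ is the sum of the $t$ largest cover weights, and
$$F(T)=\min\{t\ge0:f(T)\le\mu_{t+1}-1\}\qquad(T\subseteq J\cup i). \tag{14}$$
By construction $\mu_{\widetilde G(x)}=M_x$. If $T\subseteq J$ and $x=n(T)$, then $M_x-1<f(T)\le M_x$. As all cover weights are at least one, (14) gives
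$$F(T)=\widetilde G(n(T))\qquad(T\subseteq J). \tag{15}$$

Next, since the $\Delta_x$ decrease,
$$a(S)-s=M_Q-G(Q)=\max_x\{M_x-(R+R/D)x\}\le RD/4+1\le RD .$$
So $t\le\mu_t\le t+RD$ for all $t$. Put $\eta:=Ry/q$, and note that $RD\le\eta\le w_i/q$. Then (14) gives
$$|F(T)-f(T)|\le\eta\qquad(T\subseteq J\cup i). \tag{16}$$

*Large stability number.* Let $T$ consist of all copies of the vertices of a stable set of size $k$. No subset of $T$ has an edge sum as its total. By (15), $F$ equals $G(n(\cdot))$ on the subsets of $T$, and it is submodular there because $G$ is concave. Moreover $n(T)\ge KE=(qy)^2$. By Lemma 2 and (16), some lifting sequence gives
$$\alpha_i\le\rho_i(T)+2\eta\le a_i+\frac{Ry^2}{2\sqrt{n(T)}}+2\eta\le\Big(\gamma+\frac3q\Big)w_i .$$

*Small stability number.* Consider any lifted facet. As in Proposition 1, there is $T\subseteq J$ with $\alpha_i\ge F(T\cup i)-\alpha(T)$. Remove pairs of copies of adjacent vertices from $T$ for as long as possible, and call the remainder $T_0$. The vertices represented in $T_0$ form a stable set, so
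$$n(T_0)\le\frac{10m^3kK}{2q^4}\le\frac{KE}{q^4}=\Big(\frac yq\Big)^2 .$$
By (5) and (16), $\alpha(T_0)\le f(T_0)+\eta\le Rn(T_0)+2\eta$. By (5) and (15), each removed pair $T'$ has $\alpha(T')\le Rn(T')$. Hence $\alpha(T)\le Rn(T)+2\eta$. On the other hand,
$$F(T\cup i)\ge f(T\cup i)-\eta\ge Rn(T)+w_i-\eta .$$
It follows that $\alpha_i\ge(1-3/q)w_i$.

Finally, $w_i\ge q$, and $|u_i-w_i|\le w_i/q$ by (16). For $q$ large enough in terms of $\epsilon$, we therefore have $u_i\ge1/\epsilon$, and the two kinds of graphs yield cases 1 and 2, respectively. □

**Remark 1.** On conic quadratic instances of curvature at most $1-\gamma$, Proposition 6 returns $L_i$ with $\gamma\ell_i-2<L_i\le\ell_i$. Proposition 8, applied with small $\epsilon$, shows that no polynomial algorithm guarantees $\gamma'\ell_i-C\le L_i\le\ell_i$ for constants $\gamma'>\gamma$ and $C$, unless $\mathcal P=\mathcal{NP}$. The same is true if $\ell_i$ is taken over sequentially lifted facets only. The instances in case 1 also show, without any complexity assumption, that the factor in Theorem 1(b) cannot be increased.
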